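# HOW OFTEN THE MINIMAX ESTIMATE OF A RANDOM PROBABILITY HAS CONSTANT RISK

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $X$ be conditionally binomial $(N,\Theta)$, and suppose that the first $N$ moments of $\Theta$ are known. Skibinsky [12] found the minimax estimate of $\Theta$ under squared error loss, and a criterion for its risk to be the same under all priors with these moments. The criterion holds throughout the interior of the moment space $M_N$ when $N=1$ or $2$, but not when $N=3$. We ask how large the set $E_N$ on which it holds is. The answer is that, for absolute constants $0<a_1<a_2$ and all sufficiently large $N$,

$$2^{-N}\exp(a_1N^{3/5})\le \frac{\operatorname{vol}E_N}{\operatorname{vol}M_N}\le 2^{-N}\exp(a_2N^{3/5}). \tag{1}$$

Section 2 collects known facts. Section 3 relates the criterion to the complex zeros of the marginal probability function of $X$. Section 4 proves the upper bound in (1). It also shows that Skibinsky's bound $2^{-N}$ on the difference between minimax and Bayes risks is attained, up to a factor $e^{o(N)}$, on all but a vanishing proportion of $M_N$. Section 5 proves the lower bound, and Section 6 compares large $N$ with $N\le3$.

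**2. Introduction.** A prior is a probability measure $\mu$ on $[0,1]$. Write $\mathbf c=(c_1,\dots,c_N)\in M_N$ for its first $N$ moments and $d$ for the next. We always take $\mathbf c$ interior to $M_N$. Put

$$\xi(z)=\int\theta^z(1-\theta)^{N-z}d\mu,\qquad \eta(z)=\int\theta^z(1-\theta)^{N+1-z}d\mu,$$

$$f(z)=\binom Nz\xi(z),\qquad t(z)=\frac{\eta(z+1)}{\xi(z)},$$

for $z=0,\dots,N$ and for complex $z$ with $0<\operatorname{Re}z<N$. Binomial coefficients are defined by the gamma function. Then $\xi(z)=\eta(z)+\eta(z+1)$, $f(j)=P(X=j)$, and $t(j)$ is the Bayes estimate. Let

$$h=\sum_{j=0}^N(-1)^{N-j}\binom Njt(j),\qquad A=\sum_{j=0}^N\binom Nj\Big/\xi(j).$$

Since $\sum f(j)=1$, the Schwarz inequality gives $A\ge4^N$.

REMARK 1 ([12], Sections 3 and 4). Given $\mathbf c$, the moment $d$ ranges over an interval $[\nu^-,\nu^+]$. There is a number $\hat\nu=\hat\nu(\mathbf c)$ such that $h=A(d-\hat\nu)$ and the Bayes risk is a function of $\mathbf c$ minus $A(d-\hat\nu)^2$. A prior is least favorable exactly when $d$ is the point of $[\nu^-,\nu^+]$ nearest to $\hat\nu$. The minimax estimate is unique, and it has constant risk exactly when $\mathbf c$ belongs to

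$$E_N=\{\mathbf c:\ \nu^-\le\hat\nu\le\nu^+\}.$$

The excess $W_N(\mu)$ of the minimax risk over the Bayes risk of $\mu$ is at most $2^{-N}$.

Off $E_N$ the least favorable prior is unique. It is one of the two principal representations of $\mathbf c$, and has at most $(N+3)/2$ atoms [6]. Thus (1) also measures how often the least favorable prior can be anything other than a quadrature rule.

Later work has concerned the size of the excess risk. Joshi [5] proved Robbins's conjecture that $W_N$ is uniformly negligible relative to the Bayes risk. Li and Yang [7] found the exponential rate of the worst-case minimax regret. They deduced that $\sup W_N\ge\beta^{-N}/(72\sqrt N)$ with $\beta\approx3.583$, and reported numerical evidence that the true base is $2$. The uniform distribution on $M_N$ is studied in [1] and [4]. We know of no earlier estimate of the size of $E_N$.

Let $\lambda$ denote the arcsine law on $[0,1]$.

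REMARK 2 ([1], [2], [11]). Let $p_i\in(0,1)$ be the relative position of $c_i$ in the interval allowed by $c_1,\dots,c_{i-1}$. The interval allowed for $c_{i+1}$ has length $4^{-i}\rho_i$, where $\rho_i=\prod_{l\le i}4p_l(1-p_l)$. If $\mathbf c$ is uniform on $M_N$, the $p_i$ are independent and beta $(N-i+1,N-i+1)$. If $\mu$ has a positive continuous density $v$ with respect to $\lambda$, then $\rho_i$ decreases to $\exp\int\log v\,d\lambda$. This last fact is Szegő's theorem ([10], Chapter 2).

REMARK 3. Let $T_m$ be the Chebyshev polynomial evaluated at $2\theta-1$, and let $y_m=\int T_m\,d\mu$. We use the $y_m$ as affine coordinates on moment space. In them $\lambda$ is the origin, and $M_N$ lies in $[-1,1]^N$ and contains $\{\sum|y_m|\le\frac12\}$. Let $Y(\mathbf c)$ be the value of $y_{N+1}$ corresponding to $d=\hat\nu$. Then

$$h=2^{-2N-1}A\,(y_{N+1}-Y), \tag{2}$$

and $|Y|\le1$ on $E_N$. We write $|B|=\operatorname{vol}B/\operatorname{vol}M_N$ for $B\subset\mathbb R^N$.

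REMARK 4. If $K\subset\mathbb R^N$ is a convex body and $\Pi$ is an affine map onto $\mathbb R^n$, the inequality of Rogers and Shephard [8] gives

$$\operatorname{vol}(K\cap\Pi^{-1}Z)\le\binom Nn\frac{\operatorname{vol}Z}{\operatorname{vol}\Pi K}\operatorname{vol}K .$$

We also use Šidák's inequality [9]: under a centered normal law, a symmetric slab is nonnegatively correlated with any intersection of symmetric slabs.

REMARK 5. Let $\xi_0,\eta_0$ be the functions $\xi,\eta$ for $\mu=\lambda$, so that $\xi_0(z)=\Gamma(z+\frac12)\Gamma(N-z+\frac12)/(\pi N!)$. Put $\zeta=z-N/2$. For $|\zeta|\le N/4$, the product formula for $\Gamma$ shows that each of

$$\frac{\xi_0(z)}{\xi_0(N/2)},\qquad \binom N{N/2}\Big/\binom Nz$$

is of the form

$$\exp\{2\zeta^2/N+O(|\zeta|^2N^{-2}+|\zeta|^4N^{-3})\}. \tag{3}$$

For every prior, maximizing the integrand gives

$$|\xi(z)|,\ |\eta(z)|\le2^{-N}\exp\{4(\operatorname{Re}\zeta)^2/N\}. \tag{4}$$

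Throughout, $N$ is large, $J=\lfloor N/2\rfloor$ and $r_0=N^{3/5}$. The letter $\gamma$ denotes various positive absolute constants, and the constants in $O(\cdot)$ are absolute.

**3. The gradient of $h$ and the zeros of $\xi$.** Let $M^+=(1+1/N)M_N$, the dilation being about the origin of Remark 3. The affine functions $f(j)$ extend to $M^+$.

LEMMA 1. *Let $\sigma$ be a positive integer, let $x_a=J+a\sigma<N$ for $0\le a<n$, and let $\Pi=(f(x_0),\dots,f(x_{n-1}))$. For every Borel set $Z\subset\mathbb R^n$,*

$$|M^+\cap\Pi^{-1}Z|\le\operatorname{vol}(Z)\exp\{n(N/\sigma^2+4\log N)\}.$$

PROOF. The set $\Pi M^+$ contains the origin, which is the image of the point mass at $0$. It also contains the images of the point masses at $\theta_a=x_a/N$. Put $u_a=\log(\theta_a/(1-\theta_a))$. By Vandermonde's formula, these $n$ vectors have determinant

$$\prod_a\binom N{x_a}\theta_a^{x_a}(1-\theta_a)^{N-x_a}\ \prod_{a<b}\big(1-e^{-\sigma(u_b-u_a)}\big).$$

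Each factor in the first product is at least $1/(N+1)$. Also $u_b-u_a\ge4\sigma(b-a)/N$, and $\prod_{l\ge1}(1-e^{-sl})\ge e^{-\pi^2/6s}$ for $s>0$. Hence

$$\operatorname{vol}\Pi M^+\ge(N+1)^{-n}e^{-nN/\sigma^2}/n!.$$

Now apply Remark 4 and $|M^+|\le e$. Q.E.D.

Let $Z_0$ be the set of $\mathbf c$ such that $f(j)<e^{-r_0}$ whenever $J\le j\le J+N^{4/5}$. Lemma 1, with $\sigma=\lceil2N^{1/5}\rceil$ and $n=\lfloor N^{4/5}/\sigma\rfloor$, gives

$$|Z_0|\le\exp(-\gamma N^{6/5}). \tag{5}$$

If $\mathbf c\notin Z_0$, the convex sequence $\log(2^N\xi(j))$ is at least $-r_0$ at some $j$ in that range. By (4), it is at most $O(r_0)$ for $|j-J|\le3N^{4/5}$. Convexity therefore gives, for all $j$,

$$\xi(j)\ge2^{-N}\exp\{-O(r_0)(1+|j-J|N^{-4/5})\}. \tag{6}$$

Since $\binom Nj\le2^N\exp\{-2(j-N/2)^2/N\}$, it follows that

$$\binom Nj\Big/\xi(j)\le4^N\exp\{O(r_0)-(j-J)^2/N\},\qquad A\le4^Ne^{O(r_0)}. \tag{7}$$

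The gradient of $h$ with respect to $\mu$ is the polynomial

$$D(\theta)=\sum_{j=0}^N(-1)^{N-j}\binom Nj\frac{\theta^j(1-\theta)^{N-j}(\theta-t(j))}{\xi(j)}.$$

That is, if $D=\sum_{m=0}^{N+1}D_mT_m$, then $D_m=\partial h/\partial y_m$ for $m\ge1$. Let $\|\cdot\|$ be the supremum norm on $[0,1]$. Since $\int D\,d\mu=0$, the polynomial $D$ has a zero in $[0,1]$, and so

$$\|D\|\le2\sum_{m\ge1}|D_m|. \tag{8}$$

For $r_0\le r\le N^{3/4}$ define

$$R=\lfloor\sqrt{rN}\rfloor+\tfrac12,\quad\sigma=\lceil400N/r\rceil,\quad n=\lfloor R/8\sigma\rfloor,\quad x_a=J+a\sigma\quad(0\le a<n).$$

LEMMA 2. *There is an absolute constant $C_1$ with the following property. If a prior has $\mathbf c\notin Z_0$ and $\|D\|\le2^Ne^{-C_1r}$, then $\xi$ has no zero in $|z-x_a|\le r$ for at least $n/2$ values of $a$.*

PROOF. Collecting terms gives

$$D(\theta)=\sum_{j=0}^{N+1}(-1)^{N+1-j}S(j)\theta^j(1-\theta)^{N+1-j},$$

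where

$$S(z)=\binom N{z-1}\frac{\eta(z-1)}{\xi(z-1)^2}+\binom Nz\frac{\eta(z+1)}{\xi(z)^2}.$$

The first term is omitted at $j=0$ and the second at $j=N+1$. By (7),

$$0\le S(j)\le4^N\exp\{O(r)-(j-J)^2/N\}. \tag{9}$$

We shall show that $S$ is close to an entire function divided by a zero-free one, and also close to $\binom Nz/\xi(z)$, on many circles.

(a) *Zeros.* Put $w=(z-J)/R$. By (4), the functions $2^N\xi$ and $2^N\eta$ are bounded by $e^{O(r)}$ on $|w|\le10$. By (6), $2^N\xi\ge e^{-O(r)}$ at $J$ and $J-1$, and $2^N\eta\ge e^{-O(r)}$ at $J$ or $J+1$. Jensen's formula shows that $\xi(z)$, $\xi(z-1)$ and $\eta(z)$ have $O(r)$ zeros in $|w|\le4$. Dividing out the zeros of $\eta$ and using the Borel–Carathéodory inequality, we obtain

$$|\eta'(z)/\eta(z)|\le\sum|z-z_l|^{-1}+O(r/R),\qquad|w|\le1, \tag{10}$$

where the sum is over the zeros of $\eta$ in $|w|\le4$.

Let $Q(z)$ be the product of $(z-z_l)/R$ over the zeros $z_l$ of $\xi(z)^2\xi(z-1)^2$ in $|w|\le3$, counted with multiplicity. Its degree $q$ is $O(r)$. The function $16^N\xi(z)^2\xi(z-1)^2/Q(z)$ has no zeros in $|w|\le3$. It is at most $e^{O(r)}$ there, by the maximum principle on $|w|\le4$, and it is at least $e^{-O(r)}$ in modulus at $w=0$. By Harnack's inequality it is at least $e^{-O(r)}$ in modulus on $|w|\le2$. With (3) and (4), this shows that $SQ$ is analytic and

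$$|S(z)Q(z)|\le4^Ne^{O(r)},\qquad|w|\le2. \tag{11}$$

(b) *A spectral gap.* Let $\kappa=\lceil C_0r\rceil$ and $\delta=2\kappa/R$. Here $C_0$ is a large absolute constant, on which the constants in $O(\cdot)$ will not depend. Note that $\delta\to0$ and $N\delta^2=O(C_0^2r)$. Put

$$\hat S(u)=\sum_j(-1)^jS(j)e^{u(j-J)}.$$

By (9), $|\hat S(u)|\le4^N\exp O(C_0^2r)$ on the disc $|u|\le2\delta$. For real $u$ in this disc, taking $\theta=e^u/(1+e^u)$ gives

$$|\hat S(u)|\le2^N\|D\|\exp O(C_0^2r).$$

Apply the two-constants theorem to each half of the disc. If $C_1$ is large enough in terms of $C_0$, we get

$$|\hat S(i\omega)|\le4^N2^{-\kappa},\qquad-\delta\le\omega\le\delta. \tag{12}$$

(c) *Approximation of $S$.* Let $L(z)=(\sin2w/2w)^\kappa$. Fix a non-integer $v$ with $|v-J|\le R/4$, and consider

$$\psi(z)=L(z)\,\frac{Q(v)-Q(z)}{v-z}.$$

This is an entire function of exponential type at most $\delta$. Take $C_0$ so large that $\kappa\ge q+2$. On the real line, $|\psi|\le e^{O(r)}$ for $|w|\le1$, and $|\psi|\le e^{O(r)}2^{-\kappa}w^{-2}$ for $|w|\ge1$. By the Paley–Wiener theorem, $\psi$ is the Fourier integral of a function supported in $[-\delta,\delta]$ and bounded by $e^{O(r)}$.

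Write $\vartheta$ for any quantity of modulus at most $4^N2^{-\kappa}e^{O(r)}$. By (12), $\sum(-1)^jS(j)\psi(j)=\vartheta$. By (9), the terms with $|w|>1$ contribute $\vartheta$. Thus

$$\sum_{|j-J|<R}(-1)^jS(j)L(j)\frac{Q(v)-Q(j)}{v-j}=\vartheta .$$

Next integrate $\pi S(z)L(z)Q(z)/((v-z)\sin\pi z)$ around the square $|\operatorname{Re}w|,|\operatorname{Im}w|\le1$. On its boundary, $|L|\le2^{-\kappa}e^{\delta|\operatorname{Im}z|}$ and $|\sin\pi z|\ge\gamma e^{\pi|\operatorname{Im}z|}$. So (11) and the residue theorem give

$$\sum_{|j-J|<R}(-1)^j\frac{S(j)L(j)Q(j)}{v-j}-\frac{\pi S(v)L(v)Q(v)}{\sin\pi v}=\vartheta .$$

Adding the two displays, we find

$$|Q(v)|\,|S(v)L(v)-\Phi(v)|\le4^N2^{-\kappa}e^{O(r)+\pi|\operatorname{Im}v|}, \tag{13}$$

where

$$\Phi(v)=\frac{\sin\pi v}{\pi}\sum_{|j-J|<R}\frac{(-1)^jS(j)L(j)}{v-j}$$

is entire. By continuity, (13) holds for integer $v$ too.

(d) *Choice of circles.* Let $z_l$ now run over the zeros in (10) together with those of $Q$. The averages over $a$ of

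$$s_a=\sum_l\frac1{r+|z_l-x_a|}\qquad\text{and}\qquad\sum_l\log^+\frac R{r+|z_l-x_a|}$$

are $O(rR^{-1}\log N)$ and $O(r)$ respectively. For at least $n/2$ values of $a$, each sum is at most four times its average. Fix such an $a$. Then $s_a=O(N^{-1/8}\log N)$.

Call $z_l$ near if $|z_l-x_a|\le4r$. The number of near zeros is $n'\le5rs_a$. Delete from $[r,2r]$ all points within $r/4n'$ of a distance $|z_l-x_a|$ with $z_l$ near. At least half of the interval remains. Averaging over what remains, we find a radius $\varrho\in[r,2r]$ with

$$\sum_{\text{near}}\big|\varrho-|z_l-x_a|\big|^{-1}=O(s_a\log N).$$

On the circle $|z-x_a|=\varrho$, the other zeros satisfy $|z-z_l|\ge\frac25(r+|z_l-x_a|)$. Hence, on this circle,

$$\sum_l|z-z_l|^{-1}=o(1),\qquad|Q(z)|\ge e^{-O(r)-n'\log R}=e^{-O(r)}.$$

The first estimate persists within distance $1$ of the circle. So (10) gives $\eta(z\pm1)=(1+o(1))\eta(z)$ on the circle. Both $\xi(z)$ and $\xi(z-1)$ are then $(2+o(1))\eta(z)$, and consequently

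$$S(z)\xi(z)\Big/\binom Nz=1+o(1).$$

The circle lies in $|w|\le\frac14$, where $|L|\ge2^{-\kappa/2}$ and $|\xi(z)/\binom Nz|\le4^{-N}e^{O(r)}$. By (13), on the circle,

$$\frac{\Phi(z)\xi(z)}{L(z)\binom Nz}=1+o(1)+O\big(2^{-\kappa/2}e^{O(r)}\big).$$

The right side is $1+o(1)$ if $C_0$ is large enough. The left side is analytic inside the circle, so by the maximum principle it does not vanish there. Neither, therefore, does $\xi$. Q.E.D.

Let $H_r$ be the set of $\mathbf c\notin Z_0$ for which some prior with moments $\mathbf c$ has $\|D\|\le2^Ne^{-C_1r}$. Let $\mathrm{pr}_m$ be the projection that deletes the coordinate $y_m$.

LEMMA 3. *For $r_0\le r\le N^{3/4}$ and $1\le m\le N$,*

$$|H_r|\le\exp(-\gamma r^{7/2}N^{-3/2}),$$

$$\operatorname{vol}_{N-1}(\mathrm{pr}_mH_r)\le\exp\{O(r)-\gamma r^{7/2}N^{-3/2}\}\operatorname{vol}M_N .$$

PROOF. Put $k=\lfloor r/32\sigma\rfloor$. Then $k\asymp r^2/N$, $k=o(n)$ and $N/\sigma^2\le k/12$. Let $\mathbf c\in H_r$. By (3) and (6), $f(x_a)\ge e^{-C_2r}$ for all $a$, with $C_2$ absolute.

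In each zero-free disc of Lemma 2 we have $\operatorname{Re}\log f\le O(r)$. The Borel–Carathéodory inequality gives $|\log f|=O(r)$ for $|z-x_a|\le r/2$. By Cauchy's estimate, the $k$th derivative of $\log f$ is at most $O(r)\,k!\,(4/r)^k$ in modulus on $[x_a,x_a+r/4]$. Hence, for at least $n/3$ indices $a<n-k$, the $k$th difference with step $\sigma$ satisfies

$$|\Delta_\sigma^k\log f(x_a)|\le O(r)8^{-k}\le\tfrac12e^{-k}. \tag{14}$$

Let $H'$ consist of the points obtained from $H_r$ by changing $y_m$ by at most $e^{-(C_2+1)r}$. By Remark 3, $H'\subset M^+$. Such a change alters each $\log f(x_a)$ by $O(e^{-r})$. Since $k=o(r)$, every point of $H'$ satisfies (14) with $e^{-k}$ on the right, for the same indices. It also satisfies $0<f(x_a)\le2$ for all $a$.

Fix the set of indices, for which there are at most $2^n$ choices. For each index $a$ in it, the preceding coordinates confine $f(x_{a+k})$ to an interval of length at most $4e^{-k}$. Successive integration shows that $\Pi H'$ has volume at most $8^ne^{-nk/3}$. By Lemma 1, $|H'|\le e^{-nk/5}$.

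Finally, $nk\asymp r^{7/2}N^{-3/2}$ and $H_r\subset H'$. Every line in the $y_m$ direction that meets $H_r$ meets $H'$ in length at least $e^{-(C_2+1)r}$. Both assertions follow. Q.E.D.

**4. The upper bound, and the typical difference in risk.** As a function of one coordinate $y_m$, $Y$ is rational of degree at most $N+1$. This follows from (2) on clearing the denominators $\xi(j)$, each of which is affine in $y_m$. Unless it is constant, $Y$ therefore takes each value at most $N+1$ times on a line in the $y_m$ direction. Consequently, if $|Y|\le T$ and $|\partial Y/\partial y_m|\ge\Lambda>0$ on a set $B$, then

$$\operatorname{vol}B\le2T(N+1)\Lambda^{-1}\operatorname{vol}_{N-1}(\mathrm{pr}_mB). \tag{15}$$

The sets to which we apply this are semialgebraic. We also have

$$\operatorname{vol}_{N-1}(\mathrm{pr}_mM_N)\le eN\operatorname{vol}M_N, \tag{16}$$

because changing $y_m$ by at most $1/2N$ takes $M_N$ into $M^+$.

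THEOREM 1. *There is an absolute constant $a_2$ such that $|E_N|\le2^{-N}\exp(a_2N^{3/5})$ for all large $N$.*

PROOF. For $\mathbf c\in E_N\setminus Z_0$, evaluate $D$ at a prior with $d=\hat\nu$. By (2),

$$\partial Y/\partial y_m=-D_m/D_{N+1},\qquad D_{N+1}=2^{-2N-1}A\le e^{O(r_0)}.$$

Suppose that $\|D\|>2^Ne^{-2C_1r}$, where $r_0\le r\le N^{3/4}$. By (8), some $|D_m|$ with $m\ge1$ is at least $2^Ne^{-O(r)}$, and necessarily $m\le N$. For this $m$,

$$|\partial Y/\partial y_m|\ge2^Ne^{-O(r)}.$$

Let $r$ run over $r_0,2r_0,4r_0,\dots$, up to the last value $r^*\le N^{3/4}$. We divide $E_N\setminus Z_0$ according to the size of $\|D\|$.

By (15) with $T=1$ and (16), summed over $m$, the points with $\|D\|>2^Ne^{-C_1r_0}$ form a proportion at most $2^{-N}e^{O(r_0)}$ of $M_N$.

The points with $2^Ne^{-2C_1r}<\|D\|\le2^Ne^{-C_1r}$ lie in $H_r$. By (15) and Lemma 3, their proportion is at most

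$$2^{-N}\exp\{O(r)-\gamma r(r/r_0)^{5/2}\}\le2^{-N}e^{O(r_0)}.$$

There are $O(\log N)$ such classes.

The remaining points lie in $H_{r^*}$, whose proportion is at most $\exp(-\gamma N^{9/8})$. Together with (5), this proves the theorem. Q.E.D.

The same argument shows that the departure from constant risk is usually almost as large as Skibinsky's bound permits.

THEOREM 2. *There is an absolute constant $C$ such that the proportion of $\mathbf c\in M_N$ satisfying*

$$2^{-N}\exp(-CN^{4/5})\le\sup\{W_N(\mu):\mu\text{ has moments }\mathbf c\}\le2^{-N}$$

*tends to one as $N\to\infty$.*

PROOF. Put $r=N^{3/4}$ and $T=2^N\exp(-C_3N^{4/5})$. Suppose that $\mathbf c\notin Z_0\cup H_r$ and $|Y|\le T$. For any prior with moments $\mathbf c$, some $m\le N$ has $|D_m|\ge2^Ne^{-O(r)}$, as above.

The formula for $D$ makes sense for every real $d$, and

$$\partial D/\partial d=-\sum_j\binom Nj\theta^j(1-\theta)^{N-j}\xi(j)^{-2}.$$

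By (6), moving $d$ to $\hat\nu$ changes $D$ by at most $(T+1)\exp O(N^{4/5})$ in norm. If $C_3$ is large, this is negligible compared with $|D_m|$. Hence $|\partial Y/\partial y_m|\ge2^Ne^{-O(r)}$. By (15), (16), (5) and Lemma 3, the proportion of $\mathbf c$ with $|Y|\le T$ tends to zero.

If $|Y|>T$, the distance from $\hat\nu$ to $[\nu^-,\nu^+]$ is at least $2^{-2N-1}(T-1)$. By Remark 1 and $A\ge4^N$,

$$\sup W_N\ge2A(\nu^+-\nu^-)\,2^{-2N-1}(T-1)\ge4^{-N}\rho_N(T-1).$$

By Remark 2, $-\log\rho_N$ is nonnegative and has mean $O(\log N)$. Thus $\rho_N\ge e^{-\sqrt N}$ on a proportion tending to one. This gives the lower inequality, and the upper one is Skibinsky's. Q.E.D.

**5. The lower bound.** In this section let $\alpha\in(0,1]$ be a small constant, and put

$$r=\alpha N^{3/5},\qquad k=r^2/N,\qquad R=2\sqrt{rN}.$$

The constants in $O(\cdot)$ do not depend on $\alpha$, although the meaning of "large $N$" does. We first find many priors for which $\xi$ has no zeros in a long strip of height $r$. We then insert one conjugate pair of zeros and move it.

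LEMMA 4. *There is a Borel set $G\subset M_N$ with $|G|\ge\exp\{-O(\alpha^{5/2}r)-o(r)\}$ such that every prior with moments in $G$ satisfies*

$$|\eta(z)/\eta_0(z)-1|\le N^{-3}\quad\text{for }|\operatorname{Re}\zeta|\le R+3,\ |\operatorname{Im}\zeta|\le2r. \tag{17}$$

PROOF. Let $\ell=\lfloor N^{2/3}\rfloor$, and let $\mathbf c$ be uniform on $M_N$. By Remark 2, the density of $(y_1,\dots,y_\ell)$ is proportional to $\rho_\ell^{N-\ell}$. Since $\partial y_i/\partial p_i=2\rho_{i-1}\le2$, the normalizing integral is at most

$$\Big(\int_{-1}^1(1-x^2)^{N-\ell}dx\Big)^\ell\le\Big(\frac\pi{N-\ell}\Big)^{\ell/2}.$$

Put $\varphi=2\sum_{m\le\ell}y_mT_m$. If $\|\varphi\|\le N^{-1/7}$, Szegő's theorem for the prior $(1+\varphi)\lambda$ gives

$$\log\rho_\ell\ge\int\log(1+\varphi)\,d\lambda\ge-\sum_{m\le\ell}y_m^2-N^{-3/7}.$$

On this set, the density of $(y_1,\dots,y_\ell)$ is therefore at least $\exp(-N^{4/7})=e^{-o(r)}$ times the density of independent centered normal variables of variance $1/(2(N-\ell))$.

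Under that normal law, $\varphi(\theta)$ has variance $O(N^{-1/3})$. Moreover $\|\varphi\|$ is at most twice the maximum of $|\varphi|$ over $O(\ell)$ fixed points. So $\|\varphi\|\le N^{-1/7}$ has normal probability at least $\frac12$.

Write

$$b_j(\theta)=\binom{N+1}j\theta^j(1-\theta)^{N+1-j}=\sum_m\beta_{jm}T_m .$$

When $2\theta-1=\cos(x+iu)$, we have $|\theta|+|1-\theta|=\cosh u$, and hence $|b_j|\le\cosh^{N+1}u$. Shifting the path in the Fourier integral for $\beta_{jm}$ gives

$$|\beta_{jm}|\le2\exp\{-m^2/(2N+2)\}. \tag{18}$$

Let $C_4,C_5$ be absolute constants to be chosen, and let $\sigma=\lfloor N/C_4r\rfloor$. Define $G$ by the conditions $\|\varphi\|\le N^{-1/7}$ and

$$\Big|\sum_{m=1}^\ell\beta_{jm}y_m\Big|\le e^{-C_5k}\qquad(j\in\sigma\mathbb Z,\ |j-N/2|\le2R).$$

Each of these sums has normal variance at most $1$, so each slab has probability at least $\frac13e^{-C_5k}$. There are $O(Rr/N)$ slabs, and $Rrk/N=2\alpha^{5/2}r$. Šidák's inequality now gives the asserted bound on $|G|$.

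Let $\mu$ have moments in $G$, and put $\Psi=\eta/\eta_0-1$. By (18), the terms with $m>\ell$ contribute at most $\exp(-\gamma N^{1/3})$ to $\int b_j\,d\mu$. Also $\int b_j\,d\lambda\ge\gamma/N$. Therefore $\Psi(j)=O(Ne^{-C_5k})$ at the grid points.

Fix a real $x$ with $|x-N/2|\le R+3$. On the disc $|z-x|\le20r$ we have

$$|\eta(z)|\le\eta(\operatorname{Re}z)=O(N)\,\eta_0(\operatorname{Re}z),\qquad|\eta_0(z)|\ge e^{-O(k)}\eta_0(\operatorname{Re}z),$$

the second by the product formula for $\Gamma$. So $|\Psi|\le e^{O(k)}$ there, with a constant independent of $C_4$ and $C_5$.

Interpolate $\Psi$ at the $p\sim2C_4k$ grid points in $[x-r,x+r]$. For $|z-x|\le2r$, Hermite's remainder formula bounds the interpolation error by $e^{O(k)}(3/19)^p$. Lagrange's formula bounds the interpolating polynomial by $e^{O(p)}Ne^{-C_5k}$. Choose $C_4$ large, and then $C_5$. We obtain $|\Psi(z)|\le e^{-k}\le N^{-3}$. Q.E.D.

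THEOREM 3. *There is an absolute constant $a_1>0$ such that $|E_N|\ge2^{-N}\exp(a_1N^{3/5})$ for all large $N$.*

PROOF. Put

$$\tau=1/N,\qquad\varepsilon=2^N\xi_0(N/2)e^{-2k},\qquad\theta_s=\frac{e^{4s/N}}{1+e^{4s/N}} .$$

Note that $\varepsilon$ is smaller than every fixed power of $1/N$. Given $\mathbf c\in G$, choose a prior $\mu$ with these moments. For $-2\le s\le2$, consider the signed measure of total mass one

$$\mu_s=(1-\tau)\mu+(\tau+\varepsilon)\lambda-\varepsilon\delta_{\theta_s}.$$

Let $\mathbf c_s$ be its first $N$ moments, and let $t_s$ and $h(s)$ be the corresponding $t$ and $h$.

By Remark 3, the first $N+1$ moments of $\mu_s$ are interior to $M_{N+1}$. They remain in $M_{N+1}$ when $y_{N+1}$ is changed by at most $\tau/4$. By (2) and $A\ge4^N$,

$$|h(s)|\le\tau/8\quad\text{implies}\quad\mathbf c_s\in E_N. \tag{19}$$

We show that $h(s)$ changes sign and has a small derivative.

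(a) *Formulas.* We have $\eta_0(z+1)/\xi_0(z)=(z+\frac12)/(N+1)$. So (17) gives, for $|\operatorname{Re}\zeta|\le R+1$ and $|\operatorname{Im}\zeta|\le2r$,

$$t_s(z)-\theta_s=\frac{V(z)}{F(z)},$$

where $V$ and $F$ are analytic and

$$V=\frac{z+\frac12}{N+1}-\theta_s+O(N^{-3}),\qquad F=1-g+O(N^{-3}),$$

with $g(z)=\varepsilon\theta_s^z(1-\theta_s)^{N-z}/\xi_0(z)$. By (3),

$$\log g=-\frac2N\big(r^2+(\zeta-s)^2\big)+O\big(N^{-3}+|\zeta|^2N^{-2}+|\zeta|^4N^{-3}\big). \tag{20}$$

The error here is $O(N^{-3/5})$ for $|\zeta|\le4r$. For $|\zeta|>4r$ in the stated region, (20) gives $|g|\le\frac12$.

These formulas remain valid for complex $s$ with $|s|\le3$. For such $s$ we also have $|t_s(j)|\le2$ for all $j$. Indeed, the term $\tau\lambda$ contributes at least $\gamma N^{-2}$ to each $f(j)$, while the atom contributes $O(\varepsilon)$.

Take a rectangle $\mathcal R$ with $|\operatorname{Im}z|\le u$, where $r/2\le u\le2r$, whose vertical sides pass through half-integers within distance $1$ of $N/2\pm R$. Suppose that $|F|\ge N^{-1/2}$ on its boundary. The vertical sides, and the terms of $h$ with $j\notin\mathcal R$, contribute $O(2^Ne^{-7r})$ to the following formula, by (3) and Hoeffding's inequality. The residue theorem gives

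$$(-1)^Nh(s)=-\sum\operatorname{Res}\frac{\pi\binom NzV(z)}{F(z)\sin\pi z}+O\Big(N^2\binom N{N/2}e^{2u^2/N-\pi u}+2^Ne^{-7r}\Big), \tag{21}$$

the sum being over the zeros of $F$ in $\mathcal R$.

(b) *The derivative.* Take $u=r/2$ and complex $|s|\le3$. By (20), $|g|\le\frac12$ throughout $\mathcal R$, so there are no residues in (21), and $|h(s)|\le2^Ne^{-r}$. Since $h$ is analytic in $s$, Cauchy's estimate gives

$$|h'(s)|\le2^Ne^{-r},\qquad-2\le s\le2. \tag{22}$$

(c) *The sign.* Take $u=r+N^{1/10}$ and $s$ real. Suppose that $|F(z)|\le N^{-1/2}$ at a point of $\mathcal R$. Then (20) gives

$$(\zeta-s)^2+r^2=\pi ilN+O(N^{1/2})$$

for some integer $l$. Taking real parts, $(\operatorname{Re}\zeta-s)^2=O(N^{7/10})$. The imaginary part of the left side is then $O(N^{19/20})$, which forces $l=0$. Hence $\zeta=s\pm ir+o(1)$. In particular, (21) applies.

On the disc $|\zeta-s-ir|\le1$, (20) gives

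$$F=(4ir/N)\,(\zeta-s-ir+o(1)),\qquad V=(ir/N)(1+o(1)).$$

By Rouché's theorem, $F$ has exactly two zeros in $\mathcal R$, namely $z_s=N/2+s+ir+o(1)$ and its conjugate. They are simple, and the residue of $V/F$ at $z_s$ is $\frac14+o(1)$. Moreover

$$\binom N{z_s}=(1+o(1))\binom N{N/2}e^{2k},\qquad\frac1{\sin\pi z_s}=-2ie^{i\pi z_s}(1+o(1)).$$

Substitution in (21) yields, uniformly in $s$,

$$(-1)^Nh(s)=-\pi\binom N{N/2}e^{2k-\pi r}\big(\sin\pi(s+N/2)+o(1)\big). \tag{23}$$

Thus $h$ has a zero in $[-1,1]$.

(d) *Counting.* By (19) and (22), for every $\mathbf c\in G$ the set of $s\in[-2,2]$ with $\mathbf c_s\in E_N$ has length at least $\tau2^{-N}e^r/8$. For fixed $s$, the map $\mathbf c\mapsto\mathbf c_s$ does not depend on the choice of $\mu$, and is a homothety with ratio $1-\tau$. Fubini's theorem gives

$$4|E_N|\ge(1-\tau)^N\,\frac{\tau}{8}\,2^{-N}e^r\,|G|.$$

By Lemma 4, if $\alpha$ is fixed small enough, then $|E_N|\ge2^{-N}e^{r/2}$ for all large $N$. Q.E.D.

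Theorems 1 and 3 prove (1). The exponent $3/5$ has the same origin in both. Clearing the zeros of $\xi$ from a strip of height $r$ and length $\sqrt{rN}$ reduces the gradient of $h$ by a factor $e^{-\gamma r}$. The cost in logarithmic volume is of order $r^{7/2}N^{-3/2}$. Gain and cost balance when $r$ is of order $N^{3/5}$.

**6. Comparison with $N=1,2$ and $3$.** Section 5 of [12] shows that $|E_1|=|E_2|=1$ and $|E_3|<1$. It also shows that when $N=3$ the criterion can fail in only one direction, since $\hat\nu\le\nu^+$ throughout $M_3$. This one-sidedness does not persist.

COROLLARY. *For every sufficiently large $N$, odd or even, each of the inequalities $\hat\nu<\nu^-$ and $\hat\nu>\nu^+$ holds on a nonempty open subset of $M_N$.*

PROOF. At the points $\mathbf c_s$ of Section 5 we have $f(j)\ge\gamma N^{-2}$ for all $j$, so that $A=O(N^24^N)$. By (23), $h(s)$ takes values of both signs with modulus at least $2^Ne^{-4r}$. By (2), $Y$ takes values greater than $1$ and values less than $-1$, and $Y$ is continuous. Q.E.D.

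**7. Acknowledgment and conjecture.** The set $E_N$ and the identity $h=A(d-\hat\nu)$ are Skibinsky's. The representation of a high-order difference by a contour integral is the classical method of Nörlund and Rice; see [3]. The use of a polynomial to remove unwanted poles in Lemma 2 is in the spirit of Turán's power sum method [14]. Lemmas 3 and 4 are analogues, for random moment sequences, of the estimates of Sodin and Tsirelson [13] for the probability that a Gaussian analytic function has no zeros in a large disc.

Our proofs do not determine the constants in (1), and they give no useful bound on how large $N$ must be. We conjecture that

$$N^{-3/5}\log\big(2^N\operatorname{vol}E_N/\operatorname{vol}M_N\big)$$

converges as $N\to\infty$.
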